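# Shrinking Flat-Topped Probes Make Zeroth-Order Langevin Dynamics a Polynomial-Time Global Optimizer in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far zeroth-order stochastic gradient Langevin dynamics (ZSGLD) can be improved as a global optimizer through the choice of its probing distribution. Guarantees that pass through the Gibbs measure require, in the worst case, a number of steps exponential in $1/\epsilon$ to reach excess risk $\epsilon$. We keep the recursion and let the probe follow a schedule drawn in advance. The probe is nearly uniform on a randomly oriented segment that repeatedly shrinks, and its score is taken along that segment. In each fixed dimension $d$, for every smooth dissipative loss observed with Gaussian noise, the last iterate has expected excess risk at most $\epsilon$ after $O(\epsilon^{-(4d+3)})$ steps, with constant step size and temperature. If the loss also grows quadratically away from its minimizer with a known constant, a staged schedule of $N$ steps reaches 2-Wasserstein distance $O(N^{-1/4})$ from the minimizer, which is minimax optimal among all algorithms. The shape of the probe matters: in the continuous-time limit at constant temperature, there is a single loss on which every schedule of centered isotropic Gaussian probes needs time $\exp(\Omega(1/\epsilon))$.

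## 1. Introduction

In derivative-free optimization, a loss must be minimized from its values alone, and these values are often noisy. Stochastic approximation is a simple way to do this. It stores one point and moves it by a multiple of an observed difference. On a non-convex loss, the usual way to avoid local minima is to add Gaussian noise.

Liu and Wang [12] follow this approach. Their ZSGLD recursion estimates the gradient by Stein's identity for a general *probing distribution*. They aim to bring the law of the iterate close to the minimizer in 2-Wasserstein distance, and they proceed by comparison with the Gibbs measure proportional to $e^{-\rho L}$. That measure has excess risk $\epsilon$ only when $\rho$ is at least of order $1/\epsilon$. Its relaxation time on a loss with several wells is exponential in $\rho$ [8]. A sharper discretization analysis cannot remove this cost.

We show that a schedule of probes can remove it. For a uniform probe on a segment, the mean of the estimator is the difference quotient between the two endpoints. As the segment shrinks, the recursion gives up its worse endpoint and keeps its best point inside. It thus performs a global line search, although it never stores a function value or tests an inequality. Our results are as follows.

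- In fixed dimension, $O(\epsilon^{-(4d+3)})$ steps give expected excess risk $\epsilon$ on every smooth dissipative loss (Theorem 5.5). No algorithm can do with fewer than order $\epsilon^{-(d/2+2)}$ noisy queries, so the exponent is optimal up to a constant factor.
- Under quadratic growth, which permits arbitrarily many local minima, the Wasserstein distance to the minimizer attains the minimax rate $N^{-1/4}$, without logarithmic loss (Theorem 5.6).
- In continuous time and at constant temperature, every schedule of centered isotropic Gaussian probes needs exponential time. The same holds for all radially decreasing probes when $d\ge2$ (Theorem 5.7).

We depart from [12] in two ways. The probe changes with time, and for $d\geq2$ it is carried by a line. Theorem 5.6 also changes the step size and temperature between stages. Our results concern optimization, and we make no claim about sampling from the Gibbs measure.

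## 2. Related Work

Finite-difference stochastic approximation goes back to [9]. Global convergence by annealing was proved in [6] and, for simultaneous perturbations, in [13]. Finite-time bounds for non-convex SGLD appear in [16]. Zeroth-order Langevin methods are analyzed in [12, 18] and more recently in [2, 11, 14]. Their bounds assume convexity or depend on a mixing constant of the Gibbs measure.

Polynomial rates are known for methods that make further use of the observed values. Bandit and nonparametric algorithms keep statistics for many locations and attain the minimax rates up to logarithms [3, 20]. Their worst-case exponent is better than ours. The method of [5] converges algebraically by switching its noise level according to exact function values, and [10] studies restarts of Langevin dynamics. To our knowledge, Theorem 5.5 is the first polynomial bound on general smooth dissipative losses for the last iterate of a recursion that is linear in the observations and has data-independent parameters.

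The closest ideas come from smoothing. Graduated optimization succeeds when the smoothed minimizers are assumed to be nested [7]. Extremum seeking with decreasing amplitude succeeds under an assumption on the bifurcation diagram of the averaged system [19]. The box filter is used for univariate global optimization in [1], where a curve of stationary points is followed and success is proved for quartic polynomials. Gaussian smoothing along lines is proposed in [22]. We take the use of random lines from improving hit-and-run [21], and our Lyapunov function is a segment version of local entropy [4]. The new ingredient is Lemma 5.2, which controls this function along the dynamics of the linearly smoothed loss, with no assumption on the arrangement of the wells.

## 3. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|Y\|_q=(\mathbb E\|Y\|^q)^{1/q}$. The derivative along a unit vector $e$ is $\partial_e$. The law of $Y$ is $\mathcal L(Y)$, and $\mathcal W$ is the 2-Wasserstein distance. We fix a global minimizer $x^*$ of $L$ and call $V=L-L(x^*)$ the excess risk. The positive constants $c,C$ may change from line to line.

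## 4. Models and Algorithms

### 4.1. Gradient Estimator with a Flat-Topped Probe

A query at $x\in\mathbb R^d$ returns $L(x)$ plus an independent $\mathcal N(0,\sigma^2)$ error. We use the following assumptions.

**Assumption 4.1** *The gradient $\nabla L$ is $T$-Lipschitz.*

**Assumption 4.2** *There are $a>0$ and $b\ge0$ such that $\langle x,\nabla L(x)\rangle\ge a\|x\|^2-b$ for all $x$.*

**Assumption 4.3** *The initial point is independent of all other randomness, and $\mathbb E e^{\|X_0\|^2}\le t_0$.*

The next assumption is used only where stated.

**Assumption 4.4** *There is $\lambda>0$ such that $V(x)\ge\frac\lambda2\|x-x^*\|^2$ for all $x$.*

Fix a unit vector $e$, a half-length $r>0$ and an edge width $w>0$. The probe is $u=te$ with $t=rU+wZ$, where $U$ is uniform on $[-1,1]$ and $Z$ is an independent standard logistic variable. The density of $t$ and its score are

$$
p_{r,w}(t)=\frac{\sinh(r/w)}{2r\,[\cosh(t/w)+\cosh(r/w)]},\qquad
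(\log p_{r,w})'(t)=-\frac{\sinh(t/w)}{w\,[\cosh(t/w)+\cosh(r/w)]}. \tag{4.1}
$$

Let $y$ and $y'$ be the oracle's answers at $x$ and $x+u$. The estimator of [12], taken along the line, is

$$
\widehat h(x,u)=(y-y')\,(\log p_{r,w})'(t)\,e. \tag{4.2}
$$

### 4.2. Zeroth-order Langevin Dynamics with a Shrinking Probe

With independent standard Gaussian vectors $\zeta_m\in\mathbb R^d$, the recursion is

$$
X_{m+1}=X_m-\gamma\,\widehat h(X_m,u_m)+\sqrt{2\gamma/\rho}\;\zeta_m. \tag{4.3}
$$

A *sweep* with direction $e$, radius $R$ and tolerance $\alpha\in(0,1/4]$ consists of the steps $m=0,\dots,n-1$ of (4.3), with half-length $r_m=R(1-m/n)$ and

$$
n=\left\lceil\Big(1+\frac{\sigma^2}{T^2R^4}\Big)\alpha^{-6}\right\rceil,\qquad
w=\sqrt\alpha\,R,\qquad \gamma=\frac1{\alpha^2Tn},\qquad \rho=\frac1{\alpha^3TR^2}. \tag{4.4}
$$

An *epoch* consists of $K$ consecutive sweeps with the same $R$ and $\alpha$, in independent uniform directions. Thus $\gamma$ and $\rho$ are constant within an epoch. The whole schedule can be drawn before the first query.

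## 5. Main Theory

We first identify the drift and a Lyapunov function for it. We then bound the effect of one sweep and of one epoch, and deduce the convergence rates. The lower bounds come last.

Let $f(x)=\mathbb E L(x+wZe)$ and $g(x,r)=\frac12\int_{-1}^1\partial_ef(x+r\theta e)\,d\theta$.

**Lemma 5.1** *Under Assumption 4.1, we have $|f-L|\le2Tw^2$ and*

$$
\mathbb E\,\widehat h(x,u)=g(x,r)\,e=\frac{f(x+re)-f(x-re)}{2r}\,e .
$$

The next lemma is stated in units where $T=R=1$. In these units, $r$ decreases at speed $\alpha^2$ and the temperature is $\alpha^3$.

**Lemma 5.2 (Free Energy of the Segment)** *Let $f\ge0$ be of class $C^2$ with $\|\nabla^2f\|_{\rm op}\le1$. For $\alpha\in(0,1/4]$ and $r\in[0,1]$, define*

$$
\Psi(x,r)=-\alpha^2\log\left(\frac12\int_{-1}^1e^{-f(x+r\theta e)/\alpha^2}\,d\theta\right).
$$

*Then $\Psi\ge0$, $\nabla_x^2\Psi\preceq I$, and both $\|\nabla_x\Psi\|$ and $|\partial_r\Psi|$ are at most $\sqrt{2\Psi}$. Moreover,*

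$$
-g\,\partial_e\Psi-\alpha^2\,\partial_r\Psi+\alpha^3\Delta_x\Psi\le(d+8)\,\alpha^3. \tag{5.1}
$$

From now on we fix the moment order $q=6(7d+5)$.

**Lemma 5.3 (A Sweep Is a Global Line Search)** *Under Assumptions 4.1 and 4.2, there is $C_0\ge1$, depending only on $d$, such that a sweep started at any point $x$ satisfies*

$$
TR^2+\|V(X_n)\|_q\le e^{C_0\alpha}\Big(TR^2+\min_{|t|\le R}V(x+te)\Big).
$$

**Lemma 5.4** *Suppose that Assumptions 4.1 and 4.2 hold. Let $0<\epsilon\le H$ and $\nu\ge2$, and let $\{V\le\nu H\}$ lie in the closed ball of radius $R$ about $x^*$. Put $\Lambda=\nu TR^2/\epsilon$. There is an epoch of radius $R$, with $K$ and $\alpha$ determined by $d,\Lambda,\nu$, that has at most*

$$
C\Big(1+\frac{\sigma^2}{T^2R^4}\Big)\Lambda^{(7d+5)/2}\log^7\nu \tag{5.2}
$$

*steps and whose endpoint $X'$, from any starting point $x$, satisfies:*

1. $\|V(X')\|_q\le(1+1/\Lambda)V(x)+\epsilon/\nu$;
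2. *if $V(x)\le H$, then $\mathbb P(V(X')>\epsilon)\le C\nu^{-q}$.*

*Here $C$ depends only on $d$.*

These lemmas give our two convergence theorems.

**Theorem 5.5** *Let Assumptions 4.1–4.3 hold and let $\epsilon\in(0,1/2]$. There is a single epoch, depending only on $\epsilon,\sigma,d,T,a,b,t_0$, whose length $N$ and last iterate satisfy*

$$
N\le C(1+\sigma^2)\,\epsilon^{-(4d+3)},\qquad \mathbb E\,L(X_N)-\min L\le\epsilon .
$$

*The constant $C$ depends only on $d,T,a,b,t_0$.*

**Theorem 5.6** *Let Assumptions 4.1–4.4 hold and let $\epsilon\in(0,1/2]$. There is a sequence of epochs, depending only on $\epsilon,\sigma,d,T,a,b,t_0,\lambda$, of total length*

$$
N\le C\big(\sigma^2\epsilon^{-2}+\epsilon^{-3/2}\big),
$$

*such that $\mathbb E V(X_N)\le\epsilon$ and $\mathcal W^2(\mathcal L(X_N),\delta_{x^*})\le2\epsilon/\lambda$. The constant $C$ depends only on $d,T,a,b,t_0,\lambda$. In particular, for fixed $\sigma$ the distance is $O(N^{-1/4})$.*

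To see the role of the probe's shape, consider the small-step limit of ZSGLD for probes with a density on $\mathbb R^d$:

$$
dX(\tau)=-\nabla\widetilde L_\tau(X(\tau))\,d\tau+\sqrt{2/\rho}\;dB(\tau),\qquad
\widetilde L_\tau(x)=\mathbb E_{u\sim\mu_\tau}L(x+u). \tag{5.3}
$$

Call a schedule $(\mu_\tau)$ *radial* if it is piecewise constant, independent of $B$, and each $\mu_\tau$ has a finite second moment and a density $p$ that is a nonincreasing function of $\|u\|$. When $d=1$ and $p$ is absolutely continuous, define its *shape constant* as $\mathbb E[u^2(\log p)'(u)^2]$. This is the scale-free quantity that enters the constant $H_1$ of [12]. It equals $3$ for every centered Gaussian.

**Theorem 5.7** *In each case below there is a loss satisfying Assumptions 4.1 and 4.2, with constants depending only on $d$, that has the following property. Run (5.3) from $-e_1$ with any constant $\rho\in(0,\infty]$ and a radial schedule. Suppose that $\mathbb EV(X(\tau))\le\epsilon$ at some time $\tau\ge1$.*

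1. *Let $d=1$ and $\mathcal I\ge1$; the loss depends only on $\mathcal I$. If all shape constants are at most $\mathcal I$ and $\epsilon\le c/\mathcal I^2$, then $\tau\ge\frac16\exp\big(c/(\mathcal I^4\epsilon)\big)$.*
2. *Let $d\ge2$; the loss depends only on $d$. If $\epsilon\le c$, then $\tau\ge\frac16\exp(c/\epsilon)$.*

*The constant $c$ depends only on $d$.*

The following limits are classical [15, 20]. We restate and prove them for our function classes only to make the comparison exact.

**Proposition 5.8** *Fix $\sigma,b>0$ and $0<a,\lambda<T$, and consider any randomized adaptive algorithm making $N$ queries.*

1. *If its expected excess risk is at most $\epsilon$ on all losses satisfying Assumptions 4.1 and 4.2, and $\epsilon$ is small enough, then $N\ge c\sigma^2\epsilon^{-(d/2+2)}$.*
2. *If $N$ is large enough, its output $\widehat X$ has $\mathcal W(\mathcal L(\widehat X),\delta_{x^*})\ge c(\sigma^2/N)^{1/4}$ on some loss that also satisfies Assumption 4.4.*

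All proofs are in Appendix B.

## 6. Discussions and Examples

### 6.1. Feasibility of Assumptions

Assumptions 4.1–4.3 follow from those of [12], with the dissipativity condition there read as a condition on $\nabla L$. The main theorem of [12] also requires $a/T>1+\mathbb E\|u\|\|\nabla\log p(u)\|$. We do not use this condition, and it cannot be met: letting $\|x\|\to\infty$ in Assumptions 4.1 and 4.2 gives $a\le T$.

Assumption 4.4 holds for some $\lambda$ whenever a dissipative $C^2$ loss has a unique global minimizer with positive definite Hessian. This follows from compactness and (B.7) below. The assumption places no limit on the number of other wells. The constants in Theorems 5.5 and 5.6 grow at least exponentially with $d$.

### 6.2. Examples of Probing Distribution

Theorem 5.7 covers the Gaussian example of [12] with any schedule of variances. For $d=1$, it also shows that polynomial time at constant temperature requires radial probes whose shape constant grows like a power of $1/\epsilon$. A small shape constant keeps the variance of the estimator low, but it blurs the endpoints that the line search relies on. For (4.1), the shape constant is at most $w^{-1}\int t^2|p_{r,w}'|=2\mathbb E|t|/w\le C\alpha^{-1/2}$, which is polynomial in $1/\epsilon$.

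For $d\ge2$, one may insist on a smooth positive density on $\mathbb R^d$. Multiply (4.1) by such a density on $e^\perp$ that is constant on the centered ball of radius $\delta$ and gives that ball mass at least $1-\delta$. With probability at least $1-N\delta$, every transverse score vanishes and every transverse offset is at most $\delta$. Hence $X_N$ converges in law to our iterate as $\delta\to0$. This transfers our guarantees in probability for each loss, but not in expectation. It works because the transverse score is almost never sampled, so it says nothing about the full gradient flow of a smoothed loss.

## 7. Conclusion

In fixed dimension, a data-independent schedule of probes lowers the cost of global optimization by ZSGLD from exponential to polynomial in $1/\epsilon$. Under quadratic growth it attains the minimax rate. Two questions remain open. One is whether such a recursion can reach the exact worst-case exponent $d/2+2$. The other is whether Theorem 5.7 has an analogue for the discrete recursion with varying temperature.

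## Appendix A. Proof Sketch

Follow the minimum of $f$ over the current segment. It can increase only when it is attained at an endpoint that moves inward. The drift pushes the segment toward its better endpoint, and it outruns the shrinking unless the two endpoint values nearly tie.

Ties cannot be ignored. In a symmetric double well without noise, both endpoints climb toward the central maximum together. The Langevin noise breaks such ties, and the soft minimum $\Psi$ measures this effect. Whenever shrinking raises $\Psi$ quickly and the drift fails to compensate, $\Psi$ is strongly concave along the line. Diffusion then lowers its expectation, which gives (5.1).

A sweep lasts for time $\alpha^{-2}$, so it loses only $O(\alpha)$. Among sufficiently many random lines, one passes near $x^*$. The remaining sweeps approximately preserve the value found there.

## Appendix B. Proof of Main Results

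### B.1. The Estimator and the Free Energy

**Proof of Lemma 5.1** Since $\mathbb EZ=0$ and $\mathbb EZ^2=\pi^2/3$, Taylor's formula gives $|f-L|\le\pi^2Tw^2/6\le 2Tw^2$. Let $k$ be the density of $wZ$. Then

$$p_{r,w}'(t)=\frac{k(t+r)-k(t-r)}{2r}.$$

The oracle errors are centered and $\int p_{r,w}'=0$. Hence $\mathbb E\widehat h=-e\int L(x+te)\,p_{r,w}'(t)\,dt$, which is the stated expression. ■

**Proof of Lemma 5.2** Put $\beta=\alpha^{-2}$ and consider the probability density

$$
\pi(\theta)=\tfrac12\exp\big(-\beta[f(x+r\theta e)-\Psi(x,r)]\big),\qquad\theta\in[-1,1].
$$

Under $\mathbb E_\pi$, the function $f$ and its derivatives are evaluated at $x+r\theta e$. Differentiating under the integral gives

$$
\nabla_x\Psi=\mathbb E_\pi\nabla f,\qquad
\partial_r\Psi=\mathbb E_\pi[\theta\,\partial_ef],\qquad
\nabla_x^2\Psi=\mathbb E_\pi\nabla^2f-\beta\,\mathrm{Cov}_\pi(\nabla f)\preceq I. \tag{B.1}
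$$

The relative entropy of $\pi$ with respect to the uniform law is $\beta(\Psi-\mathbb E_\pi f)$. Thus $0\le\mathbb E_\pi f\le\Psi$. A nonnegative function with 1-Lipschitz gradient satisfies $\|\nabla f\|^2\le2f$. So $\mathbb E_\pi\|\nabla f\|^2\le2\Psi$, which proves both bounds on the first derivatives.

By continuity, it suffices to prove (5.1) for $r>0$. Write $\phi=\partial_ef$, $M=\mathbb E_\pi\phi=\partial_e\Psi$ and $v=\mathrm{Var}_\pi\phi$. By (B.1),

$$
|\partial_r\Psi|\le\mathbb E_\pi|\phi|\le|M|+\sqrt v,\qquad \Delta_x\Psi\le d-\beta v. \tag{B.2}
$$

We have $\pi'=-\beta r\phi\,\pi$ and $\pi(-1)/\pi(1)=e^{2\beta rg}$. Therefore

$$
M=\frac{\pi(-1)-\pi(1)}{\beta r}=\frac{\pi(-1)+\pi(1)}{\beta r}\,\tanh(\beta rg). \tag{B.3}
$$

In particular, $gM=|g||M|$. Since $\min\pi\le1/2$, integrating $\pi'$ from a minimizer of $\pi$ to each endpoint gives

$$
\pi(-1)+\pi(1)\le1+\int_{-1}^1|\pi'|=1+\beta r\,\mathbb E_\pi|\phi|.
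$$

Suppose that $|g|\le\alpha^2$. Then $\tanh(\beta r|g|)\le\tanh r\le\min\{r,4/5\}$. So (B.2) and (B.3) imply $|M|\le\alpha^2+\frac45(|M|+\sqrt v)$, that is, $|M|\le5\alpha^2+4\sqrt v$. If instead $|g|>\alpha^2$, then $-gM+\alpha^2|M|\le0$. In both cases,

$$
-gM+\alpha^2|M|\le5\alpha^4+4\alpha^2\sqrt v .
$$

Together with (B.2), this bounds the left side of (5.1) by

$$
5\alpha^4+5\alpha^2\sqrt v-\alpha v+d\alpha^3\le5\alpha^4+\tfrac{25}4\alpha^3+d\alpha^3\le(d+8)\alpha^3 .\qquad\blacksquare
$$

### B.2. One Sweep

**Proof of Lemma 5.3** In this proof, $C$ depends only on $d$.

*Normalization.* Replace $X_m$ by $X_m/R$ and $L$ by $V(R\,\cdot)/(TR^2)$. The parameters $(\sigma,\gamma,\rho)$ become $(\sigma/(TR^2),T\gamma,TR^2\rho)$. We may therefore assume $T=R=1$ and $L\ge0$. Setting $\kappa=\gamma\alpha^3$, we have

$$
w^2=\alpha,\qquad\rho^{-1}=\alpha^3,\qquad\gamma\le\frac{\alpha^4}{1+\sigma^2},\qquad r_{m+1}=r_m-\alpha^2\gamma,\qquad n\kappa=\alpha. \tag{B.4}
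$$

We prove the claim, with $L$ in place of $V$, for every nonnegative $L$ with 1-Lipschitz gradient. It suffices to treat $L\in C^2$. Indeed, symmetric mollifications of $L$ converge to it uniformly and keep both properties. The corresponding iterates converge almost surely, so Fatou's lemma applies.

By Lemma 5.2, $\sqrt{2\Psi}$ is 1-Lipschitz in $x$ and in $r$. The same is true of $g$, by its definition.

*One step.* Condition on $X_m=x$, and write $\psi=\Psi(x,r_m)$ and $\Gamma=1+\psi$. Since $f(x)=\Psi(x,0)$, we have $\sqrt{2f(x)}\le\sqrt{2\psi}+1$. Also $|f-L|\le2\alpha$. It follows that $\|\nabla L(x)\|$ and $|g(x,r_m)|$ are at most $C\sqrt\Gamma$.

The score in (4.1) is bounded by $1/w$. If $\xi,\xi'$ are the two oracle errors, then

$$
\|\widehat h\|\le\alpha^{-1/2}\big(|\xi-\xi'|+\|\nabla L(x)\|\,|t|+t^2/2\big).
$$

By (B.4), the centered variable $D=\widehat h-g(x,r_m)e$ therefore satisfies $\gamma^2\|D\|_{2q}^2\le C\kappa\Gamma$.

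Let $B$ be a Brownian motion independent of $D$. For $0\le s\le\gamma$, set

$$
Y_s=x-\gamma D-s\,g(x,r_m)e+\sqrt{2\alpha^3}\,B(s),\qquad r(s)=r_m-\alpha^2s .
$$

Then $Y_\gamma$ has the conditional law of $X_{m+1}$. Define $S=\sup_{s\le\gamma}\|Y_s-x\|+\alpha^2\gamma$. We have $\|S\|_{2q}^2\le C\kappa\Gamma$ and

$$
|g(Y_s,r(s))-g(x,r_m)|\le S,\qquad\|\nabla_x\Psi(Y_s,r(s))\|\le\sqrt{2\psi}+S. \tag{B.5}
$$

Use $\nabla_x^2\Psi\preceq I$ for the jump from $x$ to $Y_0$. Then apply Itô's formula on $[0,\gamma]$, together with (5.1) and (B.5). We obtain

$$0\le\Psi(Y_\gamma,r_{m+1})\le\psi+\mathcal M+\mathcal E,$$

where

$$
\begin{aligned}
\mathcal M&=-\gamma\langle\nabla_x\Psi(x,r_m),D\rangle+\sqrt{2\alpha^3}\int_0^\gamma\langle\nabla_x\Psi(Y_s,r(s)),dB(s)\rangle,\\
\mathcal E&=\tfrac12\gamma^2\|D\|^2+(d+8)\kappa+\gamma S\big(\sqrt{2\psi}+S\big).
\end{aligned}
$$

Since $\sqrt\kappa\le\alpha^3$, we have $\gamma\sqrt\kappa\le\kappa$, and hence $\|\mathcal E\|_q\le C\kappa\Gamma$. The variable $\mathcal M$ is centered. By the Burkholder–Davis–Gundy inequality and (B.5),

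$$
\|\mathcal M\|_q^2\le C\kappa\Gamma\psi+C\kappa(\psi+\kappa\Gamma)\le C\kappa\Gamma(\psi+\kappa\Gamma).
$$

For $q\ge2$, every constant $\psi$ and centered $\mathcal M\in L^q$ satisfy $\|\psi+\mathcal M\|_q^2\le\psi^2+(q-1)\|\mathcal M\|_q^2$; see [17]. Here the right side is at most $(\psi+C\kappa\Gamma)^2$. Thus $\|\Psi(Y_\gamma,r_{m+1})\|_q\le\psi+C\kappa(1+\psi)$.

*Iteration.* Remove the conditioning by Minkowski's inequality and iterate. As $r_n=0$ and $n\kappa=\alpha$, a sweep started at $x$ satisfies

$$
1+\|f(X_n)\|_q\le e^{C\alpha}\big(1+\Psi(x,1)\big). \tag{B.6}
$$

Let $f_*=\min_{|t|\le1}f(x+te)$. Take a subinterval of $[-1,1]$ of length $\alpha$ that contains a minimizing $t$. On it,

$$f(x+te)\le f_*+\alpha\sqrt{2f_*}+\alpha^2/2\le(1+\alpha)f_*+\alpha .$$

Consequently $\Psi(x,1)\le(1+\alpha)f_*+\alpha+\alpha^2\log(2/\alpha)$, and so $1+\Psi(x,1)\le(1+2\alpha)(1+f_*)$. Insert this into (B.6) and use $|f-L|\le2\alpha$ on both sides. ■

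### B.3. Convergence Rates

**Proof of Lemma 5.4** Since $V(x)\le\frac T2\|x-x^*\|^2$, the hypothesis forces $TR^2\ge2\nu H$. Hence $\Lambda\ge8$. For any unit vector $e^*$, a uniform direction $e$ satisfies $\|e-e^*\|^2\le2/\Lambda$ with probability at least $p_*=c_d\Lambda^{-(d-1)/2}$, where $0<c_d\le1/2$ depends only on $d$. Choose

$$
K=\left\lceil\frac{q\log\nu}{p_*}\right\rceil,\qquad\alpha=\frac1{2C_0K\Lambda}.
$$

By (4.4), the number of steps $Kn$ is bounded by (5.2).

Let $x_k$ be the iterate after $k$ sweeps and $e^{(k)}$ the next direction. Define

$$
V_k=V(x_k),\qquad V_k^-=\min_{|t|\le R}V(x_k+te^{(k)}),\qquad W_k=e^{C_0\alpha(K-k)}(TR^2+V_k)-TR^2 .
$$

Define $W_k^-$ like $W_k$, with $V_k^-$ in place of $V_k$. Since $e^{C_0\alpha K}\le1+1/\Lambda$, we have

$$V_k\le W_k\le(1+1/\Lambda)V_k+\epsilon/\nu,$$

and likewise for $W_k^-$. Lemma 5.3 and Minkowski's inequality give

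$$
\mathbb E\big[W_{k+1}^q\,\big|\,\text{the past and }e^{(k)}\big]\le(W_k^-)^q\le W_k^q .
$$

Thus $(W_k^q)$ is a nonnegative supermartingale with $W_K=V_K$. This proves part 1.

Now let $V(x)\le H$. If $V_K>\epsilon$, then one of the following three events occurs.

- Some $V_k$ exceeds $\nu H$. Since $W_0\le3H$, the maximal inequality bounds this probability by $(3/\nu)^q$.
- For all $k<K$, we have $V_k\le\nu H$ and $V_k^->\epsilon/\nu$. When $V_k\le\nu H$, write $x^*=x_k+te^*$ with $0\le t\le R$. Then $V_k^-\le\frac T2R^2\|e^{(k)}-e^*\|^2$, which is at most $\epsilon/\nu$ with conditional probability at least $p_*$. So this event has probability at most $(1-p_*)^K\le\nu^{-q}$.
- Some $k<K$ has $V_k^-\le\epsilon/\nu$, and yet $V_K>\epsilon$. At the first such $k$ we have $W_k^-\le3\epsilon/\nu$. Conditioning at that time, Markov's inequality bounds this probability by $(3/\nu)^q$.

Adding the three bounds proves part 2. ■

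Dissipativity gives $\|x^*\|\le\sqrt{b/a}$. At radius $s>\sqrt{b/a}$, it also bounds the radial derivative of $L$ below by $as-b/s\ge a(s-\sqrt{b/a})$. Therefore

$$
\frac a2\big(\|x\|-\sqrt{b/a}\big)_+^2\le V(x)\le T\big(\|x\|^2+b/a\big). \tag{B.7}
$$

Assumption 4.3 then yields $\|V(X_0)\|_q\le C$. In both theorems it is enough to prove $\mathbb EV(X_N)\le C\epsilon$, since we may replace $\epsilon$ by $\epsilon/C$.

**Proof of Theorem 5.5** Apply Lemma 5.4 with

$$H=\nu=2\epsilon^{-2/q},\qquad R=2\sqrt{b/a}+\sqrt{2\nu H/a}.$$

This radius is admissible by (B.7). Part 1 gives $\|V(X_N)\|_2\le C$. Part 2 gives

$$
\mathbb P(V(X_N)>\epsilon)\le\mathbb P(V(X_0)>H)+C\nu^{-q}\le C\epsilon^2 .
$$

By the Cauchy–Schwarz inequality, $\mathbb EV(X_N)\le C\epsilon$.

Finally, $TR^2\ge1$ and $\Lambda\le C\nu^3/\epsilon\le C\epsilon^{-1-1/(7d+5)}$. By (5.2),

$$
N\le C(1+\sigma^2)\,\epsilon^{-(7d+6)/2}\log^7(2/\epsilon)\le C(1+\sigma^2)\,\epsilon^{-(4d+3)}.\qquad\blacksquare
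$$

**Proof of Theorem 5.6** Let $\epsilon_j=2^j\epsilon$, and let $J$ be the least integer with $\epsilon_J\ge\epsilon^{-1/2}$. For $j=J,J-1,\dots,1$, run the epoch of Lemma 5.4 with target $\epsilon_{j-1}$ and

$$
H=\epsilon_j,\qquad\nu_j=2\cdot16^{j/q},\qquad R_j^2=2\nu_j\epsilon_j/\lambda .
$$

Assumption 4.4 makes these radii admissible. We have $\Lambda_j=4\nu_j^2T/\lambda$, so $\sum_j1/\Lambda_j\le C$. Iterating part 1 of Lemma 5.4 shows that, conditionally on epoch $j$ starting at $x$,

$$
\|V(X_N)\|_q\le C\big(V(x)+\epsilon_j\big). \tag{B.8}
$$

Let $F_j$ be the event that epoch $j$ starts with $V\le\epsilon_j$ and ends with $V>\epsilon_{j-1}$. Condition on the start of that epoch. By (B.8), part 2 of Lemma 5.4 and the Cauchy–Schwarz inequality,

$$
\mathbb E[V(X_N);F_j]\le C\epsilon_j\nu_j^{-q/2}\le C\,2^{-j}\epsilon .
$$

Applying (B.8) with $j=J$ also gives

$$\mathbb E[V(X_N);V(X_0)>\epsilon_J]\le C\,\mathbb EV(X_0)^3/\epsilon_J^2\le C\epsilon .$$

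Outside all these events, $V(X_N)\le\epsilon$. Hence $\mathbb EV(X_N)\le C\epsilon$, and Assumption 4.4 gives the Wasserstein bound.

Since $\lambda\le T$, we have $TR_j^2\ge\epsilon_j$. By (5.2), epoch $j$ has at most $C(1+\sigma^2\epsilon_j^{-2})\,2^{2j/3}j^7$ steps. Therefore

$$
N\le C\sum_{j=1}^J\big(1+\sigma^24^{-j}\epsilon^{-2}\big)2^j\le C\big(\epsilon^{-3/2}+\sigma^2\epsilon^{-2}\big).\qquad\blacksquare
$$

### B.4. Lower Bounds

Throughout this subsection, $\chi(z)=(1-\|z\|^2)_+^3$.

**Proof of Theorem 5.7** Put $A=\{V\le4\epsilon\}$. By Markov's inequality, $\mathbb P(X(\tau)\in A)\ge3/4$. We first construct a loss and a number $\ell\in(0,1/2]$ such that, for every permitted probe,

$$
\partial_1\widetilde L\ge\ell\ \text{ on }\{|x_1|\le\ell\},\qquad A\subset\{x_1>\ell\},\qquad\operatorname{diam}A\le\sqrt{32\epsilon}. \tag{B.9}
$$

The last property holds if $A$ lies in a convex set on which $\nabla^2L\succeq I$. Indeed, any $x,x'\in A$ then satisfy $0\le V(\frac{x+x'}2)\le4\epsilon-\|x-x'\|^2/8$.

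*The loss for $d=1$.* Let

$$
k(x)=\frac{(x^2-1)^2}{(x^2+1)^2},\qquad L(x)=(x^2+x+1)\,k(x)-\iota x,\qquad\iota=c_1/\mathcal I^2,
$$

where $c_1\le1/3072$ is a small absolute constant. The functions $L''$ and $L'(x)-2x$ are bounded. So Assumptions 4.1 and 4.2 hold with absolute constants, and we may take $T\ge1$. We also have

$$k(x)\ge\tfrac13\min\{(|x|-1)^2,1\}.$$

Let $p$ be a permitted density. Integration by parts shows that $|u||p'(u)|$ is a probability density and that

$$
\widetilde L'(0)=\int k(u)\,|u||p'(u)|\,du-\iota .
$$

Let $h=1/(16\mathcal I)$ and $G=\{u:||u|-1|\le h\}$. Monotonicity gives $p\le1$ on $G$. By the Cauchy–Schwarz inequality,

$$\int_G|u||p'(u)|\,du\le\Big(\mathcal I\int_Gp\Big)^{1/2}\le\sqrt{4h\mathcal I}=\tfrac12 .$$

Thus $\widetilde L'(0)\ge h^2/6-\iota\ge\iota$. As $\widetilde L'$ is $T$-Lipschitz, the first property in (B.9) holds with $\ell=\iota/(2T)$.

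Let $4\epsilon<\iota$. Since $L(1)=-\iota$, every $x\in A$ has $L(x)<0$. This forces $x>0$ and $k(x)<\iota/3$, and hence $|x-1|<\sqrt\iota$. Since $L''(1)=6$, we have $L''\ge1$ on that interval when $c_1$ is small. This proves (B.9).

*The loss for $d\ge2$.* Let

$$L(x)=\tfrac12\|x+e_1\|^2-3\chi\big((x-e_1)/h\big),$$

where $h\le1/10$ depends only on $d$. Assumptions 4.1 and 4.2 hold with constants depending only on $d$.

On $\{\|u\|\ge1/2\}$, a radially nonincreasing density is at most the reciprocal volume of a ball of radius $1/2$. The gradient of the bump has $L^1$ norm $Ch^{d-1}$. Hence, for $|x_1|\le1/4$ and small $h$,

$$\partial_1\widetilde L(x)\ge x_1+1-Ch^{d-1}\ge\tfrac14 .$$

Next, $L(e_1)=-1$, while $L\ge0$ outside the ball $\|x-e_1\|\le2h/5$. On that ball $\nabla^2L\succeq I$, because $\chi$ is concave on $\{\|z\|^2\le1/5\}$. So (B.9) holds with $\ell=1/4$ whenever $\epsilon<1/4$.

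The two estimates below are uniform over deterministic schedules, so they also cover random ones.

*The temperature must be low.* Let $\rho<\infty$ and $\tau_1=\log(1+\eta)/T$, where $\eta\in(0,1)$ will depend only on $d$. Condition on $X(\tau-\tau_1)$. Let $\bar x$ be the endpoint at time $\tau$ of the noiseless flow from that point, and let $B'$ be the Brownian motion restarted at $\tau-\tau_1$. Grönwall's inequality gives

$$
\big\|X(\tau)-\bar x-\sqrt{2/\rho}\,B'(\tau_1)\big\|\le\eta\sqrt{2/\rho}\,\sup_{s\le\tau_1}\|B'(s)\| .
$$

Put $\varsigma=\sqrt{2\tau_1/\rho}$. Choose $\eta$ so that the right side exceeds $\varsigma/4$ with probability at most $1/4$. A standard normal variable lies in a given interval of length $3/4$ with probability less than $0.3$. So $\operatorname{diam}A\le\varsigma/4$ would imply $\mathbb P(X(\tau)\in A)\le0.55$, a contradiction. By (B.9), we conclude that $\rho\ge c/\epsilon$.

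*At low temperature the slab is rarely crossed.* To reach $A$, the first coordinate must go from $-\ell$ to $\ell$ during a time interval $[s_1,s_2]\subset[0,\tau]$ spent in $[-\ell,\ell]$. By (B.9),

$$
\sqrt{2/\rho}\,\big(B_1(s_2)-B_1(s_1)\big)\ge\ell\,(s_2-s_1+2).
$$

This is impossible if $\rho=\infty$. Otherwise, $[s_1,s_2]$ is covered by at most $s_2-s_1+2$ intervals $[j,j+1]$ with integer $0\le j<\tau$. On one of them, $\sqrt{2/\rho}\,B_1$ must oscillate by at least $\ell$. For each $j$ this has probability at most $2e^{-\rho\ell^2/16}$, and there are at most $2\tau$ values of $j$. Hence $3/4\le4\tau e^{-\rho\ell^2/16}$. Inserting $\rho\ge c/\epsilon$ and the two values of $\ell$ proves both parts. ■

**Proof of Proposition 5.8** Fix $T'$ with $\max\{a,\lambda\}<T'<T$.

For part 1, take $L_0(x)=\frac{T'}2(\|x\|-r)_+^2$, with $r>0$ so small that $L_0$ is $(a,b/2)$-dissipative. Its plateau contains $M\ge c\epsilon^{-d/2}$ disjoint balls with centers $z_j$ and radius $h=C\sqrt\epsilon$. For large $C$ and small $\epsilon$, each loss

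$$L_j=L_0-4\epsilon\,\chi\big((\cdot-z_j)/h\big)$$

satisfies Assumptions 4.1 and 4.2. Under $L_j$, the output must lie in ball $j$ with probability at least $3/4$.

Under $L_0$, some ball $j$ has output probability at most $3/M$ and receives at most $3N/M$ queries in expectation. The relative entropy between the transcripts under $L_0$ and $L_j$ is then at most $24N\epsilon^2/(M\sigma^2)$. Pinsker's inequality gives $N\ge cM\sigma^2/\epsilon^2$.

For part 2, take

$$L_\pm(x)=\frac{T'}2\|x\|^2\pm\eta h\,x_1\chi(x/h).$$

For a small constant $\eta$ and all small $h$, both losses are $\lambda$-strongly convex and satisfy Assumptions 4.1 and 4.2. Their minimizers are opposite points of norm at least $\eta h/T$. Since $|L_+-L_-|\le2\eta h^2$, the relative entropy between the transcripts is at most $2N\eta^2h^4/\sigma^2$. Choose $h=(\sigma^2/N)^{1/4}$ and $\eta\le1/2$. The transcripts are then within total variation $1/2$. For one of the two losses, the output is therefore at distance at least $\eta h/T$ from the minimizer with probability at least $1/4$. ■
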